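# A Short Proof of the Exact Worst-Case Bound for Greedy Set Covering

Claude

*Autonomous unpublished manuscript*

Parekh determined, for all $1\le K\le N$, the largest cover that the greedy heuristic can return on an unweighted set covering instance with $N$ elements and optimal cover size $K$. We give a short proof of this theorem. The worst-case instances come from an induction that places one new iteration at the start of a run. Only that iteration has to be checked, and the optimal cover size is inherited from the smaller instance.

The same induction shows that the bound is attained for the dominating set problem, on graphs with $N$ nodes and domination number $K$, when $K=1$, when $K=2$ and $N\ge 8$, and when $K\ge3$ and $N\ge 6K^2$.

Keywords: Greedy Heuristic, Set Covering, Dominating Sets.
AMS Subject Classification: 68W25, 05C69.

An instance of unweighted set covering is a list of sets whose union is a set $S$ of $N$ elements. A cover is a sublist with the same union, and $K$ denotes the least size of a cover. The heuristic *Greedy* repeatedly picks a set containing the most uncovered elements, preferring the earliest in the list when there is a tie. We write $d^*$ for the number of sets it needs to cover $S$.

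Johnson [2] and Lovász [3] bounded $d^*/K$ by a harmonic sum. Parekh [4, Theorems 2 and 3] found the exact maximum of $d^*$ for each $N$ and $K$. His upper bound comes from an integer program, solved by an exchange argument. His examples consist of two partitions of $S$, the sets of one being filled by visiting the sets of the other cyclically. The closest later work we know is Slavík's [5], which treats the same extremal problem in order to show that the worst ratio is $\ln N-\ln\ln N+\Theta(1)$. As we recall it (we have not rechecked the text), that paper uses a rounded recurrence in place of the integer program, and takes intervals and residue classes modulo $K$ as the two partitions.

Our upper bound is the usual averaging argument (see [6]) with the rounding retained, and we claim no novelty for it. The simplification is in the examples. With two cyclically interlaced partitions, one must check that the optimal sets are depleted evenly throughout the run, and that no mixture of the partitions covers $S$ with fewer than $K$ sets. We need neither the cyclic rule nor these two checks. A new element goes into any optimal set that has room, and each optimal set keeps an element that no other set contains.

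Fix $K\ge1$. The function

$$r(n)=n-\lceil n/K\rceil=\lfloor (1-1/K)\,n\rfloor$$

is nondecreasing on the integers. For $n\ge0$, let $D(n)$ be the number of applications of $r$ needed to bring $n$ to $0$. Thus

$$D(0)=0,\qquad D(n)=1+D(r(n))\le n\quad(n\ge1). \tag{1}$$

Put $n_0=N$, $n_i=r(n_{i-1})$ and $m_i=n_{i-1}-n_i=\lceil n_{i-1}/K\rceil$. The next two theorems together are Parekh's result.

**Theorem 1.** Every instance with $N$ elements and optimal cover size $K$ has $d^*\le D(N)$.

**Proof:** If $u$ elements are uncovered, some set of an optimal cover contains at least $\lceil u/K\rceil$ of them, so the next iteration leaves at most $r(u)$. Since $r$ is nondecreasing, $i$ iterations leave at most $n_i$, and $n_{D(N)}=0$. ∎

**Theorem 2.** For all $1\le K\le N$, some instance with $N$ elements and optimal cover size $K$ has $d^*=D(N)$.

**Proof:** By induction on $N$, we find a list $F_1,\dots,F_t,G_1,\dots,G_K$ of at least $D(N)$ sets such that:

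(a) every set has at most $m=\lceil N/K\rceil$ elements;

(b) the $G_j$ partition $S$, and each has an element lying in no $F_i$;

(c) *Greedy* begins by picking $F_1,\dots,F_t$, in this order.

This suffices. By (b), the $G_j$ form a cover and belong to every cover. So the optimum is $K$, and (c) gives $d^*=t+K\ge D(N)$. Equality follows from Theorem 1.

If $N-m<K$, then $D(N)\le K$ by (1). Take $t=0$ and split $S$ into $K$ nonempty sets of size at most $m$, which is possible since $K\le N\le Km$.

Otherwise, take the list for $N-m$ elements. All its sets have size at most $m$. Put a set of $m$ new elements at the head of the list. Also insert these elements one at a time, each into any one $G_j$ that still has fewer than $m$ elements. There is always room, because $N\le Km$. Properties (a) and (b) are preserved. The new set is a largest set and comes first, so *Greedy* picks it. What remains to be covered is exactly the old instance, and (c) follows. ∎

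For example, with $K=2$ and $N=9$, we start from $\{1\},\{2\}$, add the elements $3,4$, and then add $5,\dots,9$. One possible outcome is

$$\{5,6,7,8,9\},\quad\{3,4\},\quad\{1,3,5,6,7\},\quad\{2,4,8,9\}.$$

In every instance so constructed, the optimal cover is unique and *Greedy* picks the entire list. In particular, no worst-case instance has fewer sets.

In [4] the bound is written as the value of $z$ for which $T_z=N$. Here $T_z$ is the minimum of $q_1+\dots+q_z$ over integers $q_1\ge\dots\ge q_z\ge1$ satisfying

$$q_1+\dots+q_p+Kq_{p+1}\ge N\qquad(0\le p<z).$$

This value is $D(N)$. Indeed, the remainders $u_p=N-q_1-\dots-q_p$ satisfy $u_{p+1}\le r(u_p)$, so $u_p\le n_p$ as in Theorem 1. For $z\le D(N)$, the feasible choice $q_i=m_i$ gives equality, and so $T_z=N-n_z$. For $z>D(N)$, the first $D(N)$ terms already sum to at least $N$, and so $T_z>N$.

The main theorem is now proved. The rest of this note derives the accompanying results of [4].

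**Corollary 2.1.** If $K=z!$ and $N=z\cdot z!$ for a positive integer $z$, the largest value of $d^*/K$ is $\sum_{j=1}^z 1/j$.

**Proof:** For $1\le j\le z$, the map $r$ subtracts $j$ from each integer in $((j-1)K,\,jK]$. Since $j$ divides $K$, it carries $jK$ to $(j-1)K$ in exactly $K/j$ steps. ∎

The recurrence also gives closed-form estimates on both sides.

**Theorem 3.** Let $2\le K\le N$ and $\beta=K/(K-1)$. Then

$$K+\log_\beta\frac{N+K-1}{2K}\;\le\; D(N)\;\le\; K+\log_\beta\frac NK .$$

**Proof:** Rounding $n/\beta$ down loses at most $(K-1)/K$. Hence $r(n)\le n/\beta$ and $r(n)+K-1\ge(n+K-1)/\beta$. Iterating,

$$n_i\le\beta^{-i}N,\qquad n_i+K-1\ge\beta^{-i}(N+K-1). \tag{2}$$

Theorem 2 implies that $D(n)\ge K$ for $n\ge K$, and (1) gives the converse. For $s=D(N)-K$ we have $D(n_s)=K$ and $D(n_{s+1})=K-1$, so $n_s\ge K$ and $n_{s+1}\le K-1$. By (2),

$$K\le\beta^{-s}N,\qquad 2(K-1)\ge\beta^{-s-1}(N+K-1).$$

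Taking logarithms gives both bounds. ∎

We turn last to domination. Let $\Gamma(w)$ consist of a node $w$ of a graph together with its neighbors (its out-neighbors, if the graph is directed). Dominating sets correspond to covers by the sets $\Gamma(w)$, listed in the order of the nodes, so Theorem 1 applies with $K$ the domination number. For attainment it is enough to treat undirected graphs, since an edge can be replaced by two opposite arcs.

The range treated in [4] is $N\ge K^{K+1}$, with $N\ge16$ when $K=2$. The next theorem contains that range. We borrow from [4] the condition $m_K\ge2K$ and the idea of covering one optimal node in each of the first $K$ iterations. A related example with $K=4$ appears in [1, Example 10].

**Theorem 4.** Suppose that $K=1$ and $N\ge1$, or $K=2$ and $N\ge8$, or $K\ge3$ and $N\ge6K^2$. Then some undirected graph with $N$ suitably numbered nodes and domination number $K$ has $d^*=D(N)$.

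**Proof:** For $K=1$, take a complete graph. Now let $K\ge2$, and postpone the case $K=2$, $N\le14$. Then $N+K-1\ge2K^2\beta^{K-1}$; for $K\ge3$ this follows from $\beta^{K-1}<e<3$. By (2), $n_{K-1}>K(2K-1)$, so $m_K\ge2K$. The $m_i$ are nonincreasing, and therefore

$$m_i\ge2K,\qquad m_{i+1}=\lceil (n_{i-1}-m_i)/K\rceil\le m_i-2\qquad(1\le i\le K). \tag{3}$$

In the construction of Theorem 2, $F_i$ is the set of $m_i$ elements added in passing from $n_i$ to $n_{i-1}$ elements. There is such a step whenever $n_i\ge K$. Since $n_K\ge r(2K)\ge K$, we have $t\ge K$. We form the graph as follows.

[i] For $i\le K$, when $F_i$ is added, begin by inserting two of its elements, $d_i$ and $v_i$, into $G_i$. There is room by (a) and (3). Call $v_1,\dots,v_K$ the *hubs*.

[ii] For $K<i\le t$, choose any $d_i\in F_i$.

[iii] On the node set $S$, join each $d_i$ to the rest of $F_i$, and each $v_j$ to the rest of $G_j$. Give $d_1,\dots,d_t$ the first $t$ numbers, in order.

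Then $\Gamma(v_j)=G_j$. The set $\Gamma(d_i)$ is $F_i$ if $i\le K$, and is $F_i$ together with one hub if $i>K$. Any other node is adjacent only to one hub and, if it lies in some $F_l$, to $d_l$.

Suppose that $i\le t$ and that *Greedy* has picked $d_1,\dots,d_{i-1}$, covering exactly $F_1\cup\dots\cup F_{i-1}$. If $i>K$, all hubs are already covered. Thus, whether or not $i>K$, the node $d_i$ would newly cover exactly $F_i$. No node would newly cover more than $m_i$ nodes:

- For a hub, this is property (a) of the list on $n_{i-1}$ elements.
- If $i\le K$, a node $d_l$ with $l>i$ covers at most $m_{i+1}+1<m_i$ nodes. Any other unpicked non-hub covers at most $3<m_i$.
- If $i>K$, a non-hub newly covers at most itself or a subset of one $F_l$ with $l\ge i$.

Hence *Greedy* picks $d_1,\dots,d_t$. By (b), each $G_j$ has a node $w_j$ lying in no $F_i$, and these nodes are still uncovered. The sets $\Gamma(w_j)=\{w_j,v_j\}$ are disjoint, so covering $w_1,\dots,w_K$ takes $K$ nodes. The hubs therefore form a minimum dominating set, and $d^*\ge t+K=D(N)$. Theorem 1 gives equality.

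It remains to treat $K=2$ and $8\le N\le14$, where $D(N)=4$. Take two stars with centers $a,b$ and leaves $a_1,a_2,a_3$ and $b_1,b_2,b_3$. Add the edges $a_1b_1$, $a_1b_2$, $a_2b_1$, and join $N-8$ further nodes to both $a$ and $a_1$. The set $\{a,b\}$ is a minimum dominating set. Number $a_1$ first and $b_1$ second. *Greedy* picks $a_1$, leaving $\{a_2,a_3,b,b_3\}$, and then $b_1$, leaving $\{a_3,b_3\}$. These two nodes require two more iterations. ∎
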